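# What the Skipping Sampler can sample: a geometric criterion for polynomial mixing from a warm start

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a necessary and sufficient geometric condition for suitably tuned skipping samplers to mix in polynomial time from a warm start. The target may have any measurable density with respect to a smooth log-concave reference measure, and no constant depends on the dimension. We treat skipping along straight lines when the reference measure is Lebesgue measure, and along the diffusion of the reference measure in general. The mixing time is polynomially bounded by that of any Markov chain with jumps of length at most $r$, together with the volume growth of the target at distance $r$. For the restriction of the reference measure to any measurable set $C$, this volume growth also bounds below the cost of every membership-query algorithm which can handle all sets obtained by moving the mass of $C$ at most $2r$. Thus, if some chain with jumps at most $r$ mixes in polynomial time on $C$, skipping samples this family of sets with polynomially many queries whenever any algorithm does. We apply the results to Gaussian rare events with a dominating point, and we reduce the known cost of sampling a non-convex body under isoperimetry and volume growth from $\tilde O(d^3)$ to $\tilde O(d^2)$.

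**Keywords:** Markov Chain Monte Carlo; Skipping Sampler; conductance; rare events; query complexity.

**MSC-class:** 65C05, 60J22 (primary); 60J60, 65C40, 68Q17 (secondary).

## 1 Introduction

This article concerns the cost of sampling from a conditional distribution

$$\pi_C=\frac{\rho\,1_C}{\rho(C)},\tag{1}$$

where $\rho$ is a known measure on $\mathbb R^d$ and the measurable set $C$ is accessible only through membership tests. The Skipping Sampler of Moriarty, Vogrinc and Zocca [16] was designed for this problem. When a proposal falls outside $C$, it keeps moving until it re-enters $C$ or is halted. Its authors prove that it is at least as good as the underlying Random Walk Metropolis (RWM) algorithm. Their results leave open which gaps in $C$ it can cross in reasonable time, and whether a cleverer use of membership tests could do much better.

We answer both questions up to polynomial factors, for warm starts and smooth log-concave $\rho$. To see what to expect, suppose that $C$ has two pieces of equal volume, and that the second is obtained by moving each point of the first by at most $r$. A searcher who knew the first piece could draw points uniformly from its $r$-neighbourhood. If this neighbourhood is $V$ times larger than the piece, about $V$ draws would find the second piece. A skipping sampler knows neither piece, and in high dimension its direction is almost orthogonal to the required displacement. We show that it nevertheless crosses in $V^{O(1)}$ steps.

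Our main results are the following.

- Every efficient crossing is of this kind. This gives a geometric characterisation of polynomial mixing (Theorems 3.1 and 3.2). A near-optimal tuning is obtained by drawing the step size so that its acceptance rate is uniform on $(0,1)$.
- With a suitable step size, skipping competes with every Markov chain whose jumps are at most $r$, up to a polynomial in that chain's mixing time and the volume growth at distance $r$ (Theorem 3.3).
- Around every set $C$, a polynomial dependence on the volume growth is necessary for all algorithms which tolerate perturbations of $C$ at distance $2r$ (Theorem 3.4).

### 1.1 Background and related work

The comparison with RWM in [16] uses the Peskun ordering, and so requires one kernel to dominate the other. Our comparison allows the competing chain to be singular, non-reversible and designed with full knowledge of the target.

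Most quantitative bounds for Metropolis chains combine conductance [14] with an isoperimetric inequality for the target. The closest to ours are those of Andrieu, Lee, Power and Wang [1], who use isoperimetry and a uniform lower bound on the acceptance probability. Liu and Tong [13] treat non-smooth densities, also under isoperimetry. These are sufficient conditions, and they exclude targets whose support has separated components.

Polynomial-time sampling with membership queries is known for convex bodies [8] and for star-shaped bodies with a large core [3]. Vempala and Wibisono [22] recently extended it to bodies satisfying a Poincaré inequality and a volume growth condition, using the In-and-Out algorithm of [12]. Our growth parameter is a variant of theirs. We dispense with the Poincaré inequality, prove a lower bound in terms of growth around every set, and remove a factor $d$ from their complexity bound.

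Our analytic tools are classical. They are Wang's Harnack inequality [23], the Davies–Gaffney inequality [7], a form of Takeda's inequality [21], and Strassen's duality [20]. We derive the second and third by the wave equation method of [4]. To our knowledge, the two-sided geometric estimate, the tuning inequality and the local optimality theorem are new.

Section 2 defines the samplers and the geometric quantities. Section 3 states the main results, Section 4 gives examples and discusses limitations, and Section 5 contains the proofs.

## 2 The Skipping Sampler

All sets are Borel unless they arise as neighbourhoods, which are analytic and hence Lebesgue measurable. The letter $c$ denotes a positive universal constant whose value may change. The following assumption is in force throughout.

**Assumption 2.1.** The reference measure is $\rho(dx)=e^{-U(x)}dx$, where $U:\mathbb R^d\to\mathbb R$ is smooth and convex. It need not be finite. The target is a probability measure $\pi=F\rho$ with $F:\mathbb R^d\to[0,\infty)$ Borel.

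The target (1) corresponds to $F=1_C/\rho(C)$, with $0<\rho(C)<\infty$. The choice $U=0$ covers every probability density on $\mathbb R^d$.

Let $P_t$ be the transition kernel of the $\rho$-reversible diffusion $dZ_t=-\frac12\nabla U(Z_t)\,dt+dB_t$. For Lebesgue measure, $P_t(x,\cdot)=\mathcal N(x,tI)$. For the standard Gaussian measure, $P_t(x,\cdot)=\mathcal N(e^{-t/2}x,(1-e^{-t})I)$, which is the preconditioned Crank–Nicolson proposal [6]. Simulating $P_t$ requires no evaluation of $F$.

### 2.1 Skipping chain and halting index

Fix a step size $\tau>0$ and an integer $N\ge1$. The *halting index* $K$ is geometric on $\{1,2,\dots\}$ with mean $N$. We consider two *skipping chains* $(Z_k)_{k\ge0}$.

- The *straight* chain is used only when $U=0$. It is $Z_{k+1}=Z_k+R_{k+1}\Theta$, where $\Theta$ is a uniform unit vector and the $R_k$ are independent exponential variables with mean $\sqrt{\tau d}$.
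- The *diffusive* chain is $Z_{k+1}\sim P_\tau(Z_k,\cdot)$.

**Algorithm 1: Skipping Sampler (one step from $x$)**

1. Draw a level $H$ uniformly from $(0,F(x))$, and an independent halting index $K$.
2. Run the skipping chain from $Z_0=x$ until $k=K$, or until $F(Z_k)>H$ for some $k\geq1$.
3. Return $Z_k$ if $F(Z_k)>H$. Otherwise return $x$.

A step uses at most $N$ new evaluations of $F$ on average, and $F$ is needed only up to a constant. With the straight chain this is an instance of the sampler of [16] when the target is uniform, and of the Hybrid Slice Sampler of [16, Section 4.3] in general. The diffusive chain adapts skipping to $\rho$, in the spirit of elliptical slice sampling [17]. With the diffusive chain and $N=1$, Algorithm 1 is the Metropolis algorithm with proposal $P_\tau$.

### 2.2 Flow, mixing time and tuning

Algorithm 1 is $\pi$-reversible (Lemma 5.4). For the stationary sampler $(X_n)$, the *flow* out of a set $A$ is $\Phi(A)=\mathbb P(X_0\in A,\ X_1\notin A)$.

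A law is *$M$-warm* if it is at most $M\pi$. For $M\ge1$ and $\delta\in(0,1)$, let $t_{\rm mix}(M,\delta)$ be the least $n$ such that, from every $M$-warm start, the lazy sampler is within $\delta$ of $\pi$ in total variation after $n$ steps. The lazy sampler stays put with probability $1/2$ at each step.

The flow and the stationary acceptance rate of the Metropolis algorithm with proposal $P_t$ are

$$G_t(A)=\int_A\rho(dx)\int_{A^c}P_t(x,dy)\,F(x)\wedge F(y),\qquad \kappa(t)=\iint\rho(dx)P_t(x,dy)\,F(x)\wedge F(y).$$

The *tuned sampler* uses the diffusive chain, with any $N$. At each step it draws $\alpha$ uniformly from $(0,1)$ and takes

$$\tau(\alpha)=\sup\{t>0:\kappa(t)\ge\alpha\}.$$

The value $\tau=\infty$ can occur only if $\rho$ is finite. It means that the $Z_k$ are independent draws from normalised $\rho$.

### 2.3 Bridges and volume growth

For a set $E$ and a function $f\geq0$, write

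$$E^r=\{z:|z-x|\le r\text{ for some }x\in E\},\qquad f^r(z)=\sup_{|x-z|\le r}f(x).$$

**Definition 2.2.** A *bridge of span $r$* for $A$ consists of a measure $\gamma$ on $\{(x,y)\in A\times A^c:|x-y|\le r\}$ and Borel functions $0\le f,g\le F$ such that the marginals of $\gamma$ are $f\rho$ and $g\rho$. If $\gamma$ has mass $m>0$, its *efficiency* is

$$\frac{m^2}{\int(f^r+g^r)\,d\rho}.$$

The *bridge number* $\beta(A)$ is the supremum of the efficiencies of all bridges for $A$, of all spans $r>0$. It is zero if there are none. For $s\in(0,1/2]$, set

$$\beta_s=\inf\{\beta(A):s\le\pi(A)\le1/2\}.$$

For the two pieces of Section 1, if both have neighbourhoods about $V$ times their own volume, the efficiency is of order $1/V$.

**Definition 2.3.** For $\varepsilon\in(0,1)$, the *volume growth* of $\pi$ at distance $r$ is

$$V_\varepsilon(r)=\inf\Big\{\int(F1_E)^r\,d\rho:\ \pi(E)\ge1-\varepsilon\Big\}.$$

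For the target (1), this is the infimum of $\rho(E^r)/\rho(C)$ over sets $E\subset C$ with $\pi_C(E)\ge1-\varepsilon$.

**Definition 2.4.** Let $T_r(s)$ be the least $T\ge1$ for which some $\pi$-invariant Markov kernel with jumps of length at most $r$ takes every $(1/s)$-warm start to within $1/4$ of $\pi$ in $T$ steps.

## 3 Main results

Unless otherwise stated, the results hold for both skipping chains. Our first result estimates the flow across an arbitrary cut.

**Theorem 3.1 (Flow across a cut).** *For every set $A$ the following statements hold.*

*i) For all $\tau$ and $N$, $\ \Phi(A)\le4N\beta(A)^{1/6}$.*

*ii) If $A$ has a bridge of span $r$ and efficiency at least $\eta>0$, and $r^2/\log(4/\eta)\in[\tau,N\tau]$, then $\Phi(A)\ge c\,\eta^7/N^2$.*

*iii) The tuned sampler satisfies $\Phi(A)\ge2\sup_{t>0}G_t(A)^2\ge2^{-23}\beta(A)^{14}$.*

Different cuts may need very different step sizes. By (iii), one tuning rule serves all of them, at the price of squaring the best Metropolis flow. Like the optimal scaling rule of [18], it refers only to acceptance rates. It is much less precise than that rule, but it holds for every target.

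**Theorem 3.2 (Mixing time).**

*i) With $s=\delta/(2M)$, the tuned sampler satisfies*

$$t_{\rm mix}(M,\delta)\le c\,\beta_s^{-28}\log(2M/\delta).$$

*ii) Let $\tau$ be fixed, or drawn afresh at each step from any fixed distribution. Then for every $s\in(0,1/2]$,*

$$t_{\rm mix}(1/s,1/4)\ge\frac{s}{16N}\,\beta_s^{-1/6}.$$

Consider a sequence of targets indexed by $d$. By Theorem 3.2, there is a choice of step size distribution and of polynomially bounded $N$ for which $t_{\rm mix}$ is polynomial in $d$, $M$ and $1/\delta$ **if and only if** $1/\beta_s$ is polynomial in $d$ and $1/s$.

The next result separates the two ingredients of a bridge.

**Theorem 3.3 (Comparison with every local chain).** *Let $s=\delta/(2M)$. Suppose that every $A$ with $s\le\pi(A)\le1/2$ has a bridge of span $r$ and mass at least $m>0$. Let $V\ge\max\{1,V_{m/2}(r)\}$ be finite. If $r^2/\log(64V/m^2)\in[\tau,N\tau]$, then*

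$$t_{\rm mix}(M,\delta)\le c\,N^4\,(V/m^2)^{14}\log(2M/\delta).$$

*If $T_r(s)<\infty$, the hypothesis on bridges holds with $m=s/(4T_r(s))$.*

We turn to lower bounds for arbitrary algorithms, for targets of the form (1). No such bound can hold for a single set, since an algorithm could have that set built in. We therefore use a local minimax formulation.

Let $\mathcal N(C,r)$ be the family of sets $C'$ with $\rho(C')=\rho(C)$ for which there is a coupling $(X,X')$ of $\pi_C$ and $\pi_{C'}$ with $|X-X'|\le2r$ almost surely. Consider randomised adaptive algorithms which know $\rho$, $C$ and $r$. They receive a starting point and membership access to an unknown $C'\in\mathcal N(C,r)$. Let $Q(\delta)$ be the least $n$ such that some algorithm making at most $n$ queries returns a point with law within $\delta$ of $\pi_{C'}$, for every such $C'$ and every start which is $2$-warm for $\pi_{C'}$.

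**Theorem 3.4 (Local optimality).** *Let $0<\rho(C)<\infty$ and $r>0$, and let $V_\varepsilon(r)$ and $T_r(s)$ refer to $\pi_C$.*

*i) For every $\varepsilon\in(0,1)$, $\ V_\varepsilon(r)\le2Q(\varepsilon/4)+3$.*

*ii) Suppose that $T=T_r(\delta/4)$ is finite. Put $\varepsilon=\delta/(32T)$ and let $V\ge\max\{1,V_\varepsilon(r)\}$ be finite. If $2r^2/\log(32V/\varepsilon)\in[\tau,N\tau]$, then for every $C'\in\mathcal N(C,r)$ the sampler with target $\pi_{C'}$ satisfies*

$$t_{\rm mix}(2,\delta)\le c\,N^4(V/\varepsilon)^{44}\log(4/\delta).$$

In particular, one may take $V=2Q(\varepsilon/4)+3$ in (ii) whenever this is finite. The optimal algorithm knows $C$ completely. The sampler needs only a step size which is correct to within a factor $N$.

**Corollary 3.5.** *Let $(\rho_d,C_d,r_d)$ be a sequence for which $T_{r_d}(s)$ is bounded by a polynomial in $d$ and $1/s$. The following are equivalent.*

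*a) $Q(\delta)$ is bounded by a polynomial in $d$ and $1/\delta$.*

*b) $V_\varepsilon(r_d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$.*

*c) For suitable $\tau$ and $N$, depending on $d$ and $\delta$, the quantity $N\,t_{\rm mix}(2,\delta)$ is bounded by a polynomial in $d$ and $1/\delta$, uniformly over $\mathcal N(C_d,r_d)$.*

## 4 Examples and discussion

### 4.1 Example 1: Rare events with a dominating point

Let $\rho$ be the standard Gaussian measure and $p=\rho(C)$. Suppose that $C$ lies in a half-space $\mathcal H=\{x:x\cdot v\ge z\}$, with $|v|=1$ and $z\ge0$, and that $\rho(\mathcal H)\le\Lambda p$. With $\log\Lambda=o(\log(1/p))$, this is the classical dominating point condition under which importance sampling by a mean shift is logarithmically efficient [19]. That method needs the point $zv$. From a warm start, skipping does not.

**Corollary 4.1.** *There are $\tau$ and $N$, depending only on $p$, such that the diffusive sampler satisfies*

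$$N\,t_{\rm mix}(M,\delta)\le\exp\Big(c\big(B+\sqrt{B\log(1/p)}\big)\Big),\qquad B=\log(4\Lambda M/\delta).$$

The cost is therefore $p^{-o(1)}$ whenever $B=o(\log(1/p))$. This holds in every dimension, and $C$ may have any number of components.

*Proof.* Let $s=\delta/(2M)$, $m=s/2$ and $r=3\sqrt B$. The measure $\nu=\rho(\cdot\mid\mathcal H)$ is a $1$-Lipschitz image of $\rho$ [2]. By Gaussian concentration, two sets of $\nu$-measure at least $e^{-B}$ are at distance at most $2\sqrt{2B}<r$. Since $\pi_C\le\Lambda\nu$, this applies to any two sets of $\pi_C$-measure at least $s/2$.

Now let $s\le\pi_C(A)\le1/2$. Deleting total mass less than $m$ from $A$ and $A^c$ leaves a pair of points within distance $r$. By the duality (3) below, $A$ has a bridge of span $r$ and mass at least $m$.

The Gaussian hazard rate is at most $z+1$ on $(-\infty,z]$, and $p\le e^{-z^2/2}$. Hence

$$\rho(C^r)/p\le\rho(\mathcal H^r)/p\le V:=\Lambda\exp\Big(r\big(1+\sqrt{2\log(1/p)}\big)\Big).$$

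Therefore $B\le\log(64V/m^2)\le c(B+\sqrt{B\log(1/p)})$. As $B\ge1$, the number $r^2/\log(64V/m^2)$ lies between $\tau:=c/(1+\sqrt{\log(1/p)})$ and $9$. Take $N=\lceil9/\tau\rceil$ and apply Theorem 3.3. ∎

### 4.2 Example 2: Complement of a hyper-strip

The choice of reference measure matters. Let $\pi$ be the standard Gaussian law, with density $\varphi$, conditioned on $C=\{|x_1|>1\}$. Write $p$ for the probability of $C$ and let $A=\{x_1>0\}$.

First take Lebesgue measure as the reference. We use $\varphi(x)\wedge\varphi(y)\le\sqrt{\varphi(x)\varphi(y)}$ and $\int\sqrt{\varphi(x)\varphi(x+z)}\,dx=e^{-|z|^2/8}$. For a standard Gaussian vector $\xi$, these give

$$G_t(A)\le p^{-1}\,\mathbb E\big[e^{-t|\xi|^2/8};\ \sqrt t\,\xi_1\le-2\big]\le p^{-1}e^{-2/t}(1+t/4)^{-(d-1)/2}.$$

For large $d$ this is at most $e^{-c\sqrt d}$, uniformly in $t$. By Lemma 5.4 and the proof of Theorem 3.2(ii), straight skipping has $N\,t_{\rm mix}(2,1/4)\ge e^{c\sqrt d}$ for large $d$, whatever its step size.

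With the Gaussian reference, $G_\infty(A')=p\,\pi(A')(1-\pi(A'))$ for every set $A'$. By Theorem 3.1(iii) and (2) below, the mixing time of the tuned sampler is then bounded independently of $d$. This is the reason for introducing the diffusive chain.

### 4.3 Example 3: Non-convex bodies under isoperimetry

Let $\pi$ be uniform on a compact body $C$, with Poincaré constant at most $C_P$, where $C_P\ge1$. Suppose that

$$|C^r|\le\alpha_0(1+\lambda r)^d|C|\quad\text{for all }r>0,$$

where $\alpha_0\ge1$ and $\lambda\ge1/d$. An iteration of In-and-Out draws $y\sim\mathcal N(x,tI)$. It then draws from $\mathcal N(y,tI)$ until it obtains a point of $C$, and declares failure after $L$ unsuccessful trials.

Vempala and Wibisono [22, Theorem 1] prove the following statement with $d^3$ in place of $d^2$. They point out the resulting gap from the convex case. Inserting Takeda's inequality into their argument closes it.

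**Corollary 4.2.** *Let $q\ge2$ and $\delta\in(0,1/2)$. For suitable $t$ and $L$, In-and-Out from an $M$-warm start succeeds with probability at least $1-\delta$. Given success, its output is within $\delta$ of $\pi$ in Rényi divergence of order $q$. The expected number of membership queries is $\tilde O(q\,C_P\,\alpha_0\lambda^2Md^2)$, where $\tilde O$ hides factors polylogarithmic in these parameters and $1/\delta$.*

*Proof.* Put $r=1/(\lambda d)$, so that $|C^r|/|C|\le V:=e\alpha_0$. Put $t=r^2/(2\log(2L))$ and $u=P_t1_C$. In stationarity $y$ has density $u/|C|$, and Lemma 5.1(iii) gives $\mathbb P(y\notin C^r)\le V/L$.

Without the threshold $L$ the chain is $\pi$-reversible, so all its iterates are $M$-warm. The algorithm agrees with this chain until the first failure. Each iteration therefore fails with probability at most

$$M\Big(\frac VL+\frac1{|C|}\int_{C^r}u(1-u)^L\,dy\Big)\le\frac{2MV}L.$$

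Its expected number of trials is at most $M\,\mathbb E\min\{L,1/u(y)\}\le2MV$, where the expectation is taken in stationarity.

By [22, Lemma 5], $n=O(qC_Pt^{-1}\log(2M/\delta))$ iterations give the required Rényi accuracy, provided that the total failure probability is at most $\delta/8$. This holds if $L\ge16MVn/\delta$. Since $n$ depends on $L$ only through $\log L$, we can choose such an $L$ with $\log L=\tilde O(1)$. The expected cost is at most $2MVn$. ∎

### 4.4 Discussion

The results have several limitations. They need a warm start. The exponents are large and have not been optimised. For general $U$, the diffusive chain assumes exact simulation of $P_t$, so our bounds count evaluations of $F$ and not arithmetic operations.

The optimality in Theorem 3.4 is over all measurable perturbations, and involves the factor $T_r$. An algorithm which is promised further structure, such as convex components, may do better.

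Finally, the bounds of Theorems 3.3 and 3.4 already hold for $N=1$ with the right step size. At the polynomial level, the benefit of skipping is that one sampler covers the whole range $[\tau,N\tau]$ of step sizes.

## 5 Proofs

### 5.1 Preliminaries

We use two published results in the following forms.

*Conductance* [14, Corollary 1.5]. Let $s=\delta/(2M)$. If a $\pi$-reversible chain has $\Phi(A)\ge\phi$ whenever $s\le\pi(A)\le1/2$, then its lazy version satisfies

$$t_{\rm mix}(M,\delta)\le\lceil2\phi^{-2}\log(2M/\delta)\rceil.\tag{2}$$

*Duality* [20, 11]. Let $\nu,\nu'$ be finite Borel measures on a Polish space $S$, and let $\mathcal R\subset S\times S$ be closed. Among measures $\Gamma$ on $\mathcal R$ whose marginals are at most $\nu$ and $\nu'$,

$$\max\Gamma(\mathcal R)=\inf\{\nu(X)+\nu'(Y):\ \mathcal R\subset(X\times S)\cup(S\times Y)\}.\tag{3}$$

The following heat kernel inequalities are also known. We include a short derivation of the forms we need.

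**Lemma 5.1.** *Let $a:\mathbb R^d\to[0,1]$ be Borel, and let $t,r>0$.*

*i) For all $x,y$, $\ P_ta(y)\ge e^{-|x-y|^2/t}(P_ta(x))^2$.*

*ii) If $E,E'$ have finite measure and are at distance at least $r$, then*

$$\int_EP_t1_{E'}\,d\rho\le e^{-r^2/2t}\sqrt{\rho(E)\rho(E')}.$$

*iii) If $a$ vanishes outside $E$, $\rho(E^r)<\infty$ and $m=\int a\,d\rho$, then*

$$\int_{E^r}P_ta\,d\rho\ge m-2e^{-r^2/2t}\sqrt{m\,\rho(E^r)}.$$

*Proof.* Since $U$ is convex, Wang's inequality [23] gives $(P_ta(x))^2\le e^{|x-y|^2/t}P_t(a^2)(y)$. As $a^2\le a$, this proves (i).

The operator $\mathcal L=-\Delta+\nabla U\cdot\nabla$ on $C_c^\infty$ is non-negative and essentially self-adjoint in $L^2(\rho)$. The contractions $W_s=\cos(s\sqrt{\mathcal L})$ enlarge supports by at most $|s|$; see [5, 4]. By the spectral theorem,

$$P_t=e^{-t\mathcal L/2}=\mathbb E\,W_{\sqrt t\,\zeta},\qquad\zeta\sim\mathcal N(0,1).$$

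Moreover $\mathbb P(\sqrt t|\zeta|\ge r)\le e^{-r^2/2t}$. In (ii), the inner product $\langle1_E,W_s1_{E'}\rangle$ vanishes for $|s|<r$ and is always at most $\sqrt{\rho(E)\rho(E')}$. This proves (ii).

For (iii) we may assume, by monotone convergence, that $a$ has bounded support. Choose $\chi\in C_c^\infty$ equal to $1$ on an open set containing $(\operatorname{supp}a)^r$. For $|s|<r$,

$$\frac{d^2}{ds^2}\langle\chi,W_sa\rangle=-\langle\mathcal L\chi,W_sa\rangle=0.$$

The function $s\mapsto\langle\chi,W_sa\rangle$ is even, so it equals $m$ on $(-r,r)$. Hence $\langle1_{E^r},W_sa\rangle=m$ for $|s|<r$. For all other $s$ this inner product is at least $-\sqrt{m\rho(E^r)}$. Averaging over $s=\sqrt t\,\zeta$ and using $m\le\rho(E^r)$ gives (iii). ∎

From now on we work on $S=\mathbb R^d\times(0,\infty)$, with the measure $\mu=\rho\otimes dh$ and its inner product $\langle\cdot,\cdot\rangle$. The kernel $P_t$ and the operation $D\mapsto D^r$ act on the first coordinate, separately at each level $h$. Lemma 5.1 remains valid on $S$, with distances measured within each level. For (ii) and (iii), integrate over $h$ and apply the Cauchy–Schwarz inequality.

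Put $\Omega=\{(x,h):h<F(x)\}$ and $\Omega_A=\Omega\cap(A\times(0,\infty))$. Then $\mu(\Omega)=1$ and

$$G_t(A)=\langle1_{\Omega_A},P_t1_{\Omega_{A^c}}\rangle,\qquad\kappa(t)=\langle1_\Omega,P_t1_\Omega\rangle.\tag{4}$$

The next two lemmas show that a set with a small neighbourhood overlaps its own diffusion, and that this overlap survives transport.

**Lemma 5.2.** *Let $a:S\to[0,1]$ vanish outside $D$, with $\int a\,d\mu=m>0$ and $\mu(D^r)\le W$. Put $k=\log(16W/m)$. Then $\langle a,P_ta\rangle\ge me^{-k}$ for all $t\le2r^2/k$.*

*Proof.* We have $e^{-r^2/t}\le\frac14\sqrt{m/W}$. Lemma 5.1(iii) at time $t/2$ gives $\int_{D^r}P_{t/2}a\,d\mu\ge m/2$. By the Cauchy–Schwarz inequality,

$$\langle a,P_ta\rangle=\|P_{t/2}a\|^2\ge\frac{m^2}{4W}\ge me^{-k}.\qquad∎$$

**Lemma 5.3.** *Let $\Gamma$ be a measure of mass $m>0$ on pairs $((x,h),(y,h))$ with $|x-y|\le R$, whose marginals are $a\mu$ and $b\mu$. For every Borel $w:S\to[0,1]$,*

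$$\frac{\langle b,P_tw\rangle}m\ge e^{-R^2/t}\Big(\frac{\langle a,P_tw\rangle}m\Big)^2.$$

*Proof.* Integrate Lemma 5.1(i) against $\Gamma/m$ and use Jensen's inequality. ∎

Finally, a standard path argument relates the sampler to $G_t$.

**Lemma 5.4.** *Algorithm 1 is $\pi$-reversible. For every $t_0\in[\tau,N\tau]$,*

$$\frac1{20N^2}\inf_{t\in[t_0/2,t_0]}G_t(A)\le\Phi(A)\le N\sup_{t>0}G_t(A).$$

*For the diffusive chain we also have $\Phi(A)\ge G_\tau(A)$.*

*Proof.* Let $\mathbf P$ be the law of the skipping chain started from $\rho$. This measure may be infinite. It is invariant under shifts and under reversal of finite paths. Write $C_h=\{F>h\}$ and set

$$p_n(A,A')=\int_0^\infty\mathbf P\big(Z_0\in A\cap C_h,\ Z_1,\dots,Z_{n-1}\notin C_h,\ Z_n\in A'\cap C_h\big)\,dh.$$

The stationary probability of a successful move from $A$ to $A'$ is $\sum_n\mathbb P(K\ge n)\,p_n(A,A')$. This is symmetric in $A$ and $A'$, which proves reversibility.

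Write $p_n=p_n(A,A^c)$ and

$$J_n=\int_0^\infty\mathbf P(Z_0\in A\cap C_h,\ Z_n\in C_h\setminus A)\,dh.$$

A path counted by $J_n$ has two consecutive visits to $C_h$ of which the first is in $A$ and the second is not. Hence

$$p_n\le J_n\le\sum_{j\le n}(n-j+1)p_j.$$

Since $\mathbb P(K\ge n)=N\,\mathbb P(K=n)$ and $\mathbb E(K-j+1)_+=N\,\mathbb P(K\ge j)$, we obtain

$$N^{-1}\,\mathbb EJ_K\le\Phi(A)\le N\,\mathbb EJ_K.\tag{5}$$

*Diffusive chain.* Here $J_n=G_{n\tau}(A)$, which gives the upper bound. Also $\Phi(A)\ge p_1=G_\tau(A)$. For the lower bound take $n=\lfloor t_0/\tau\rfloor\le N$. Then $n\tau\in[t_0/2,t_0]$ and $\mathbb P(K=n)\ge1/(eN)$.

*Straight chain.* The vector $Z_K-Z_0$ has a uniform direction and an exponential length with mean $L=N\sqrt{\tau d}$. Its density is proportional to $|z|^{1-d}e^{-|z|/L}$, which is a completely monotone function of $|z|^2$. By Bernstein's theorem it is a mixture of the laws $\mathcal N(0,tI)$. So $\mathbb EJ_K\le\sup_tG_t(A)$.

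For the lower bound, let $\log t$ be uniform on $[\log(t_0/2),\log t_0]$ and let $\xi$ be an independent standard Gaussian vector. Put $\ell=\sqrt{t_0d}\in[L/N,L]$ and $\chi=|\xi|/\sqrt d$. The density of $\sqrt t\,|\xi|$ at $y>0$ is at most

$$\frac3y\,\mathbb P\big(y/\ell\le\chi\le\sqrt2\,y/\ell\big)\le\frac{20}\ell e^{-y/\ell}\le20N\cdot\frac1Le^{-y/L}.$$

Here we used the standard bounds $\mathbb P(\chi\le v)\le\sqrt e\,v$ when $y\le\ell$, and $\mathbb Ee^\chi\le e^{3/2}$ when $y>\ell$. Both $\sqrt t\,\xi$ and $Z_K-Z_0$ are rotation invariant. Therefore $\mathbb EG_t(A)\le20N\,\mathbb EJ_K$, and (5) completes the proof. ∎

### 5.2 Proof of Theorem 3.1

We first turn a bridge into flow, and then flow into a bridge.

**Proposition 5.5.** *If $A$ has a bridge of span $r$ and efficiency at least $\eta>0$, then $G_t(A)\ge2^{-12}\eta^7$ for all $t\in[t_0/2,t_0]$, where $t_0=r^2/\log(4/\eta)$.*

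*Proof.* Let $(\gamma,f,g)$ be the bridge, $m$ its mass and $W=\int(f^r+g^r)\,d\rho$. Then $W\le m^2/\eta\le1/\eta$. Lift $\gamma$ to pairs of points at a common level by setting

$$\Gamma(dx,dy,dh)=\frac{1\{h<f(x)\wedge g(y)\}}{f(x)\vee g(y)}\,\gamma(dx,dy)\,dh.$$

Its marginals on $S$ have densities

$$a\le1\{x\in A,\ h<f(x)\},\qquad b\le1\{y\notin A,\ h<g(y)\}.$$

For $\gamma$-almost every $(x,y)$ we have $0<f(x)\le f^r(y)$ and $0<g(y)\le g^r(x)$. Consequently

$$\int\frac{f(x)\vee g(y)}{f(x)\wedge g(y)}\,d\gamma\le\int\Big(\frac{f^r(y)}{g(y)}+\frac{g^r(x)}{f(x)}\Big)d\gamma\le W.$$

By the Cauchy–Schwarz inequality, $\Gamma$ has mass at least $m^2/W\ge\eta$. Scale it down to have mass exactly $\eta$.

The set $D=\{h<f(x)\}$ satisfies $\mu(D^r)=\int f^r\,d\rho\le1/\eta$. Put $k=\log(16/\eta^2)$, so that $t_0=2r^2/k$. Lemma 5.2 gives $\langle a,P_ta\rangle\ge\eta e^{-k}$. Since $t\ge r^2/k$, Lemma 5.3 with $w=a$ and (4) give

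$$G_t(A)\ge\langle b,P_ta\rangle\ge\eta e^{-3k}=2^{-12}\eta^7.\qquad∎$$

**Proposition 5.6.** *For every $t>0$, $\ \beta(A)\ge2^{-11}G_t(A)^6$.*

*Proof.* Let $q=G_t(A)$, and assume that $q>0$. Define $r$ by $e^{-r^2/2t}=q/2$. Put

$$u=P_t1_\Omega,\qquad\Omega_*=\Omega\cap\{u\ge q/4\},\qquad D=\Omega_*\cap\Omega_A,\qquad D'=\Omega_*\cap\Omega_{A^c}.$$

Since $\langle1_{\Omega\setminus\Omega_*},u\rangle\le q/4$, we have $\langle1_D,P_t1_{D'}\rangle\ge q/2$.

Let $\mathcal R$ be the closed set of pairs of points at the same level and at distance at most $r$. Suppose that $\mathcal R\subset(X\times S)\cup(S\times Y)$. Then $D\setminus X$ and $D'\setminus Y$ are at distance at least $r$ within each level. Since $\mu(D)\mu(D')\le1/4$, Lemma 5.1(ii) gives

$$q/2\le\mu(D\cap X)+\mu(D'\cap Y)+q/4.$$

By (3), there is a measure $\Gamma$ on $\mathcal R$ of mass at least $q/4$ whose marginals have densities $a\le1_D$ and $b\le1_{D'}$. Choose Borel versions for which these inequalities hold everywhere. Forgetting the level turns $\Gamma$ into a bridge of span $r$, with

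$$f(x)=\int a(x,h)\,dh,\qquad g(y)=\int b(y,h)\,dh.$$

Both $f^r(z)$ and $g^r(z)$ are at most $\int1_{\Omega_*^r}(z,h)\,dh$. By Lemma 5.1(i),

$$u\ge(q/2)^2(q/4)^2=q^4/64\quad\text{on }\Omega_*^r.$$

As $\int u\,d\mu=1$, it follows that $\mu(\Omega_*^r)\le64/q^4$. The efficiency of the bridge is therefore at least $(q/4)^2q^4/128=2^{-11}q^6$. ∎

*Proof of Theorem 3.1.* Part (i) follows from Lemma 5.4 and Proposition 5.6. Part (ii) follows from Lemma 5.4 and Proposition 5.5.

For (iii), put $\sigma=1_{\Omega_A}-1_{\Omega_{A^c}}$. By (4),

$$4G_t(A)=\kappa(t)-\langle\sigma,P_t\sigma\rangle.$$

By the spectral theorem, both $\kappa(t)$ and $\langle\sigma,P_t\sigma\rangle$ are non-negative, continuous and non-increasing on $[0,\infty]$. Here $P_\infty$ is the projection onto constants if $\rho$ is finite, and is zero otherwise. It follows that $4G_t(A)\le\kappa(t)$ and

$$G_{t'}(A)\ge G_t(A)-\tfrac14\big(\kappa(t)-\kappa(t')\big)\qquad\text{for }t\le t'\le\infty.\tag{6}$$

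Fix $t$ and let $q=G_t(A)$. For $\alpha\in(\kappa(t)-4q,\kappa(t))$ we have $\tau(\alpha)\ge t$ and $\kappa(\tau(\alpha))\ge\alpha$. By Lemma 5.4 and (6), the tuned sampler satisfies

$$\Phi(A)\ge\int_0^1G_{\tau(\alpha)}(A)\,d\alpha\ge\int_0^{4q}(q-x/4)\,dx=2q^2.$$

Finally, $\sup_tG_t(A)\ge2^{-12}\beta(A)^7$ by Proposition 5.5. ∎

### 5.3 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Part (i) follows from Theorem 3.1(iii) and (2).

For (ii), note that the bound of Theorem 3.1(i) is preserved by averaging over $\tau$. Let $s\le\pi(A)\le1/2$ and start from $\pi(\cdot\mid A)$, which is $(1/s)$-warm. By stationarity, the probability of being outside $A$ after $n$ steps is at most $n\Phi(A)/s$. If the law is then within $1/4$ of $\pi$, this probability is at least $1/4$. Hence

$$n\ge\frac s{4\Phi(A)}\ge\frac s{16N}\,\beta(A)^{-1/6}.$$

Take the supremum over $A$. ∎

*Proof of Theorem 3.3.* Choose $E$ with $\pi(E)\ge1-m/2$ and $\int(F1_E)^r\,d\rho\le2V$. Given $A$, restrict its bridge to $E\times E$. This removes mass at most $\pi(A\setminus E)+\pi(A^c\setminus E)\le m/2$. The new marginal densities can be chosen to be at most $F1_E$ everywhere. The restricted bridge therefore has efficiency at least $m^2/(16V)$. The mixing bound follows from Theorem 3.1(ii) and (2).

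For the last statement, let $(X_n)$ be a stationary chain attaining $T=T_r(s)$. Conditioning on $X_0\in A$ gives a $(1/s)$-warm start, so $\mathbb P(X_0\in A,\ X_T\notin A)\ge s/4$. By stationarity, $\mathbb P(X_0\in A,\ X_1\notin A)\ge s/(4T)$. The law of $(X_0,X_1)$ restricted to $A\times A^c$ is the required bridge. ∎

### 5.4 Proof of Theorem 3.4

*Part (i).* We spread part of the mass of $C$ thinly over its neighbourhood and hide it at random. It suffices to show that $V\le2Q(\varepsilon/4)+3$ for every finite $V$ with $3<V\le V_\varepsilon(r)$. Put

$$\theta=\frac\varepsilon{2(V-1)}<1.$$

Partition $\mathbb R^d$ into congruent cubes $\Delta_i$ of diameter at most $r/2$. Choose a finite set $I_0$ of cubes carrying $\pi_C$-mass at least $1-\varepsilon/2$. Form the following finite network.

- The source is joined to a left vertex $i$, for each $i\in I_0$, with capacity $\pi_C(\Delta_i)$.
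- A left vertex $i$ is joined to a right vertex $j$, with infinite capacity, whenever $\operatorname{dist}(\Delta_i,\Delta_j)\le r$.
- Each right vertex $j$ is joined to the sink with capacity $\theta\rho(\Delta_j\setminus C)/\rho(C)$.

Consider a cut of finite capacity. Let $I$ be the set of left vertices on its source side, and put $E=C\cap\bigcup_{i\in I}\Delta_i$. If $\pi_C(E)<1-\varepsilon$, the severed source edges have total capacity at least $\varepsilon/2$. Otherwise $\rho(E^r)\ge V\rho(C)$. Every right vertex whose cube meets $E^r$ lies on the source side, so the severed sink edges have total capacity at least

$$\theta\,\rho(E^r\setminus C)/\rho(C)\ge\theta(V-1)=\varepsilon/2.$$

By the max-flow min-cut theorem [9], there is a flow of value exactly $\varepsilon/2$.

From each $C\cap\Delta_i$ remove a fixed subset whose $\pi_C$-mass equals the flow through the left vertex $i$. Call the remaining set $C_0$.

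Next, let $j$ be a right vertex carrying flow $\phi_j>0$. Choose a Borel map from $\Delta_j\setminus C$ to $\mathbb R/\mathbb Z$ which sends normalised $\rho$ to the uniform law. For example, apply to the first coordinate its own distribution function. Let $D_j$ be the preimage of a uniformly placed arc of length

$$\phi_j\,\rho(C)/\rho(\Delta_j\setminus C)\le\theta.$$

Put $D=\bigcup_jD_j$ and $C'=C_0\cup D$. For every realisation we have $\rho(C')=\rho(C)$ and $\pi_{C'}(D)=\varepsilon/2$. Points of joined cubes are at most $2r$ apart. Leaving $C_0$ fixed and moving the removed mass along the flow therefore shows that $C'\in\mathcal N(C,r)$. Moreover, each fixed point of $\mathbb R^d$ belongs to $D$ with probability at most $\theta$.

Take an algorithm with accuracy $\varepsilon/4$ which makes at most $n$ queries. Start it from $\pi_{C_0}$, which is $2$-warm for every $\pi_{C'}$. First run it with the membership oracle of $C_0$. Its queries and output are then independent of $D$, so they all avoid $D$ with probability at least $1-(n+1)\theta$. On this event, the run with the oracle of $C'$ and the same randomness is identical.

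Hence, for some realisation of $D$, the output for $C'$ lies in $D$ with probability at most $(n+1)\theta$. Accuracy $\varepsilon/4$ forces $(n+1)\theta\ge\varepsilon/4$, which says that $V\le2n+3$.

*Part (ii).* Let $s=\delta/4$, so that $\varepsilon=s/(8T)$. Choose $E\subset C$ with $\pi_C(E)\ge1-\varepsilon$ and $\rho(E^r)\le2V\rho(C)$. Fix $C'\in\mathcal N(C,r)$ with its coupling $(X,X')$, and a set $A$ with $s\le\pi_{C'}(A)\le1/2$.

Let $(X_n)$ be a stationary chain for $\pi_C$ attaining $T$. Given this chain, draw the points $X'_n$ independently, each from the law of $X'$ given $X=X_n$. Conditionally on $X'_0\in A$, the law of $X_0$ is $(1/s)$-warm, so the law of $X'_T$ is within $1/4$ of $\pi_{C'}$. As in the proof of Theorem 3.3,

$$\mathbb P(X'_0\in A,\ X'_1\notin A)\ge\frac s{4T}=2\varepsilon.$$

Restrict the law of $(X_0,X'_0,X'_1)$ to the event $\{X_0\in E,\ X'_0\in A,\ X'_1\notin A\}$, which has probability at least $\varepsilon$. Scale it down to mass $\varepsilon$, and attach an independent common level, uniform on $(0,1/\rho(C))$.

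Let $a,b_0,b_1$ be the densities of the three resulting marginals on $S$, and let $\Omega'$ be the set $\Omega$ for the target $\pi_{C'}$. Then

$$a\le1_{E\times(0,1/\rho(C))},\qquad b_0\le1_{\Omega'_A},\qquad b_1\le1_{\Omega'_{A^c}}.$$

Furthermore, $a$ is coupled with $b_0$ within distance $2r$, and with $b_1$ within distance $3r$.

Put $k=\log(32V/\varepsilon)$ and let $t\in[r^2/k,2r^2/k]$. Apply Lemma 5.2, then Lemma 5.3 with $w=a$, and then Lemma 5.3 with $w=b_0$. This gives in turn

$$\langle a,P_ta\rangle\ge\varepsilon e^{-k},\qquad\langle b_0,P_ta\rangle\ge\varepsilon e^{-4k-2k},\qquad\langle b_1,P_tb_0\rangle\ge\varepsilon e^{-9k-12k}.$$

Since $\varepsilon\ge e^{-k}$, we have $G_t(A)\ge e^{-22k}$ for the target $\pi_{C'}$. Lemma 5.4 with $t_0=2r^2/k$ and (2) complete the proof. ∎

*Proof of Corollary 3.5.* Theorem 3.4(i) shows that (a) implies (b), and Theorem 3.4(ii) shows that (b) implies (c). Under (c), run the lazy sampler for $n$ steps, where $n$ bounds $t_{\rm mix}(2,\delta/2)$ over the family, and abort if it exceeds $2Nn/\delta$ queries. By Markov's inequality this adds at most $\delta/2$ to the error, which gives (a). ∎
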